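\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Round}{\textnormal{\textsc{Round}}}
\newcommand{\alg}{\textnormal{\textsc{Dec-MDA}}}

\title{Dec-MDA: Second-Order Messages Beat One Half for Decentralized Submodular Maximization on the Cube, Given Unrestricted Local Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper-linearizability lets each agent of a network summarize its payoff by one $d$-dimensional vector. For nonnegative DR-submodular payoffs on the cube, it cannot give an approximation coefficient above $1/2+O(1/d)$, and $1/2$ is also the threshold for polynomially many queries. We show that polynomial communication does better. If every agent observes its own payoff in full and has unrestricted local computation, then Decentralized Moment Dual Averaging (Dec-MDA) has $\alpha$-regret of order $d\sqrt T$, up to a network factor, with messages of $O(d^2)$ numbers and
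\[
\alpha=\frac12+\Omega\!\left(\frac{1}{(\log\log d\cdot\log\log\log d)^2}\right).
\]
The gain is a constant independent of $d$ when each payoff has boundedly many variables or a bounded sum of mixed derivatives. The latter class is still hard for query algorithms. The main ingredient is a rigidity theorem: if first-order rounding loses almost a factor of two, then the function is almost quadratic near the center of the cube. We also obtain a polynomial-time algorithm that beats $1/2$ for sums of submodular functions of any fixed arity. For a fixed number $N\ge2$ of agents, any constant coefficient above $4/5+1/(5N)$ requires exponential communication.
\end{abstract}

\section{Introduction}

Networked agents that maximize a common objective face two different obstacles. Their local problems may be hard to solve, and their local information may be hard to transmit. The two obstacles are usually treated together. One proves that a class of payoffs is upper-linearizable with some coefficient $\alpha$ \citep{PA24}, and then runs a decentralized linear learner on the resulting vectors. Dec-BFTRL \citep{LPA26} does this with a single first-order dual state per agent and square-root regret.

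The coefficient $\alpha$ is normally justified by centralized hardness. That justification concerns computation. It does not say whether richer messages would help agents that understand their own payoffs. We study this question for non-monotone maximization over the cube, where the centralized threshold is known to be $1/2$.

\paragraph{Problem Setting and Metric.}
There are $N$ agents on a connected undirected network. The action set is $\Q=[-1,1]^d$, and any box reduces to it by rescaling. An oblivious adversary chooses nonnegative DR-submodular payoffs $f_{t,j}$. In round $t$, agent $a$ plays $x_{a,t}\in\Q$, observes $f_{t,a}$, and sends one message to its neighbors. With $\mathsf F_t=\frac1N\sum_j f_{t,j}$, its regret is
\[
\mathfrak R^a_\alpha(T)=\alpha\max_{y\in\Q}\sum_{t=1}^T\mathsf F_t(y)-\E\sum_{t=1}^T\mathsf F_t(x_{a,t}).
\]
This is the metric of \citep{LPA26}. Our feedback model is stronger than theirs: as in communication complexity, an agent may perform any computation on its own function.

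\begin{table}[h]
\centering\small
\caption{Coefficients for nonnegative DR-submodular maximization on the cube. Here $\gamma_k=\Theta((\log\log k\cdot\log\log\log k)^{-2})$ for large $k$. The interaction level $k$ (Definition~\ref{def:class}) can always be taken to be $d$.}
\begin{tabular}{lll}
\toprule
Resource & Coefficient & Reference\\
\midrule
Polynomially many queries & threshold $1/2$ & \citep{FMV11,BFNS15,NRW20}\\
Upper-linearization, arbitrary proxy & at most $1/2+1/(2d-2)$ & Proposition~\ref{prop:barriers}\\
Messages of $O(d^2)$ numbers, online & at least $1/2+\gamma_k$ & Theorem~\ref{thm:main}\\
Polynomially many bits, offline & at least $1/2+\gamma_k/2$ & Corollary~\ref{cor:bits}\\
Polynomial time, tables of arity $k$ & at least $1/2+\gamma_k/2$ & Corollary~\ref{cor:sdp}\\
$2^{o(d)}$ bits, fixed $N\ge2$ & at most $4/5+1/(5N)+o(1)$ & Proposition~\ref{prop:barriers}\\
\bottomrule
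\end{tabular}
\end{table}

\paragraph{Related Work.}
The coefficient $1/2$ is attained by double greedy \citep{BFNS15} and by its continuous and online counterparts \citep{NRW20,RW18}. Exceeding it by $\varepsilon$ takes $e^{\Omega(\varepsilon^2d)}$ queries \citep{FMV11}. Recent decentralized methods \citep{Wan26,LPA26} inherit their coefficients from centralized ones. Linearization coefficients for down-closed sets have improved substantially \citep{AL26,AD26}, and \citep{Du26} studies first-moment relaxations of polynomial and local objectives over such sets.

Stronger access is known to help in some submodular problems. Feige and Vondr\'ak \citep{FV10} beat the value-query threshold for monotone welfare maximization using demand queries. Dobzinski and Vondr\'ak \citep{DV13} proved communication lower bounds for monotone problems. Semidefinite programming beats $1/2$ for cut functions \citep{GW95}, which are quadratic. For general predicates the basic semidefinite program is optimal under the Unique Games Conjecture \citep{Rag08}, but that theorem does not give its ratio. Austrin \citep{Aus10} proved a $0.695$ barrier for submodular maximization under the same conjecture. We know of no earlier gain over $1/2$ of the size obtained here, either for polynomial communication or for general arity. Our question is the following.
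\begin{center}
\emph{Can second-order messages improve the approximation coefficient for arbitrary submodular payoffs?}
\end{center}

\paragraph{Contributions.}
They can, by a margin that decays only doubly logarithmically. We give a rounding rule that sees only the first two moments of a random point $y\in\Q$. Its output $X$ satisfies
\[
\E f(X)\ge\tfrac12\E f(y)+\gamma_d\max f
\]
for every nonnegative $C^1$ DR-submodular $f$ simultaneously (Theorem~\ref{thm:round}). This yields a decentralized online algorithm with coefficient $1/2+\gamma_d$ (Theorem~\ref{thm:main}). For large $d$, no upper-linearization has that coefficient, and a centralized algorithm needs $\exp(d^{1-o(1)})$ queries to reach it. For payoffs of interaction level $4$, both separations are by an absolute constant.

\paragraph{Technical Novelties.}
\begin{enumerate}
\item \textbf{Rigidity of nearly tight functions.}
We start from the map $w\mapsto w/2$, which is Trevisan's rounding for directed cuts \citep{Tre98}, and analyze it in the style of double greedy \citep{BFNS15}. Near-equality directly constrains only a two-dimensional slice of the function. We propagate it to an approximate parallelogram law in all directions, with no loss in the dimension (Lemmas~\ref{lem:unbiased} and~\ref{lem:rigid}).

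\item \textbf{Gaussian rounding for almost quadratic functions.}
The clipped Gaussian rounding of Charikar and Wirth \citep{CW04} is designed for quadratic forms. An approximate parallelogram law instead loses a fixed error whenever the number of summands doubles, as in Kalton's estimates for quasi-linear maps \citep{Kal78}. Submodularity permits a Slepian-type comparison \citep{Sle62}, so covariances need to match only entrywise. About $\log d$ samples then suffice, and the error is paid $O(\log\log d)$ times (Lemma~\ref{lem:gauss}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}
Products, quotients, absolute values and inequalities between vectors are coordinatewise. The vector $[z]_r$ is $z$ with every coordinate clipped to $[-r,r]$. We write $\max f$ for the maximum over $\Q$. Constants in $O(\cdot)$ are absolute. Let $\mathcal E$ be the space of pairs $(w,S)$ with $w\in\mathbb R^d$ and $S$ symmetric, normed by $\|(w,S)\|^2=\|w\|_2^2+\|S\|_F^2$. Put $\Phi(y)=(y,yy^\top)$, so that $\|\Phi(y)\|^2\le2d^2$ on $\Q$.

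\subsection{Definitions}
A $C^1$ function on a box is \emph{DR-submodular} if $x\le z$ implies $\nabla f(x)\ge\nabla f(z)$. Such a function is concave along nonnegative directions and satisfies $f(x\vee z)+f(x\wedge z)\le f(x)+f(z)$. The property is preserved by averaging, by adding affine functions, and by composing with linear maps that have nonnegative entries.

\begin{definition}[Interaction level]\label{def:class}
Let $\mathcal F_d$ be the class of nonnegative $C^1$ DR-submodular functions on $\Q$. For $k\ge1$, a function $f\in\mathcal F_d$ belongs to $\mathcal F_{d,k}$ if at least one of the following holds.
\begin{enumerate}
\item[(I)] It depends on at most $k$ coordinates.
\item[(II)] For $i\ne j$, the derivative $\partial_if$ is $A_{ij}$-Lipschitz in $x_j$, and $\sum_{i\ne j}A_{ij}\le k\max f$.
\end{enumerate}
\end{definition}

In particular $\mathcal F_{d,d}=\mathcal F_d$. Nonnegative submodular set functions are included through their multilinear extensions from $\{-1,1\}^d$. For them, independent rounding turns a point of $\Q$ into a random set with the same expected value.

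\begin{definition}[Upper-linearizability \citep{PA24}]
A class is upper-linearizable over $\Q$ with coefficient $\alpha$ if there are an action map $\mathsf h:\Q\to\Q$, independent of $f$, and vectors $\mathfrak g(f,w)\in\mathbb R^d$ such that
\[
\alpha f(y)-\E f(\mathsf h(w))\le\ip{\mathfrak g(f,w)}{y-w}
\]
for all $f$ in the class and all $w,y\in\Q$. We allow $\mathsf h$ to be random, and we absorb the usual scale factor into $\mathfrak g$.
\end{definition}

\subsection{Assumptions}
\begin{assumption}[Payoffs and feedback]\label{ass:pay}
Every $f_{t,j}$ belongs to $\mathcal F_{d,k}$ and is at most $B$, where $k$ and $B>0$ are known. After playing in round $t$, agent $j$ learns $f_{t,j}$. Local computation is unrestricted.
\end{assumption}

\begin{assumption}[Network]\label{ass:net}
The mixing matrix $W$ is symmetric, doubly stochastic and supported on the network, and $\rho=\|W-\one\one^\top/N\|_2<1$.
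\end{assumption}

We use the row-mixing coefficient of \citep{LPA26}, in the form
\[
M=\max\Big\{1,\ \max_a\sum_{s\ge0}\sum_b\big|(W^s)_{ab}-1/N\big|\Big\}.
\]
The inner sum is at most $\min\{2,\sqrt N\rho^s\}$, so $M=O((1+\log N)/(1-\rho))$.

\section{Decentralized Moment Dual Averaging (Dec-MDA)}

\subsection{Main Algorithm}
Let $C_1,C_2\ge1$ be the absolute constants of Lemma~\ref{lem:gauss}, and set
\begin{equation}\label{eq:param}
\Lambda=\ln\ln(k+16),\qquad
\sigma^2=\frac1{C_1\ln(e\Lambda)},\qquad
p=\frac{\sigma^2}{8C_2^2\Lambda^2},\qquad
\gamma_k=\frac{p\sigma^2}{64}.
\end{equation}
Thus $\gamma_k=c/(\Lambda\ln(e\Lambda))^2$ for an absolute constant $c>0$.

\paragraph{Rounding.}
Given $\theta=(w,S)\in\mathcal E$, let $S_+$ be $S$ with its negative eigenvalues replaced by zero. Draw $G\sim\mathcal N(0,S_++\sigma^4I)$ and put
\[
\Round(\theta)=
\begin{cases}
\frac12[w]_1 & \text{with probability }1-p,\\[2pt]
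\frac12[w]_1+[\sigma G]_{1/32} & \text{with probability }p.
\end{cases}
\]
The output always lies in $\frac{17}{32}\Q$. Write $\phi_f(\theta)=\E f(\Round(\theta))$.

\paragraph{Second-order proxy.}
The proxy of $f$ at $\theta$ is any
\begin{equation}\label{eq:proxy}
g(f,\theta)\in\mathop{\rm argmin}_{g\in\mathcal E,\ \|g\|\le12\max f}\ \max_{y\in\Q}\Big\{\tfrac12f(y)-\ip{g}{\Phi(y)-\theta}\Big\}.
\end{equation}
It describes a quadratic upper bound on $f/2$. Computing it is the only step that needs unrestricted local computation.

\paragraph{Communication and dual update.}
The agents mix and update one dual state, as in Dec-BFTRL. The state now lies in $\mathcal E$. It needs no projection, because \Round{} is defined on all of $\mathcal E$.

\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\STATE Set $\lambda=d/(24B\sqrt{MT})$ and $\theta_{a,1}=0$ for every agent $a$
\FOR{$t=1,\dots,T$ and every agent $a$ in parallel}
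\STATE Play $x_{a,t}=\Round(\theta_{a,t})$
\STATE Observe $f_{t,a}$ and compute $g_{a,t}=g(f_{t,a},\theta_{a,t})$
\STATE Exchange $\theta_{a,t}$ with the neighbors and set $\theta_{a,t+1}=\sum_bW_{ab}\theta_{b,t}+\lambda g_{a,t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Guarantee}

\begin{theorem}[Rounding from two moments]\label{thm:round}
For every $f\in\mathcal F_{d,k}$ and every random point $y\in\Q$,
\[
\phi_f(\E\Phi(y))\ge\tfrac12\E f(y)+\gamma_k\max f.
\]
\end{theorem}

\begin{theorem}[Per-agent regret of Dec-MDA]\label{thm:main}
Under Assumptions~\ref{ass:pay} and~\ref{ass:net}, every agent $a$ running \alg{} satisfies
\[
\mathfrak R^a_{1/2+\gamma_k}(T)\le48Bd\sqrt{MT}
=O\!\left(Bd\sqrt{\frac{T(1+\log N)}{1-\rho}}\right).
\]
Each agent sends one message of $d(d+3)/2$ real numbers per round. The choice $k=d$ covers all payoffs in $\mathcal F_d$ that are bounded by $B$.
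\end{theorem}

Appendix~\ref{app:apps} gives the offline consequences and the limits of the other models.

\section{Analysis}

In Sections~\ref{sec:first}--\ref{sec:gauss} we fix $f\in\mathcal F_d$ and a random point $y\in\Q$, and write
\[
m=f(0),\quad w=\E y,\quad S=\E yy^\top,\quad h=w/2,\quad \Delta=2f(h)-\E f(y).
\]
The deficit $\Delta$ measures how far first-order rounding is from losing a factor of two. If it is large, then $h$ already beats $1/2$. We show that if it is small, then the Gaussian perturbation gains. The lemmas are proved in the appendices.

\subsection{First-Order Rounding and Its Deficit}\label{sec:first}

\begin{lemma}[Elementary bounds]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] For $z\in\Q$, we have $f(z)\le4m$ and $f(z/2)\ge f(z)/2+m/4$.
\item[(b)] For $x\in\frac78\Q$, we have $\|\nabla f(x)\|_1\le16f(x)$.
\item[(c)] If $H$ is DR-submodular on $2r\Q$, then on $r\Q$ it differs from an affine function by at most $2H(0)-H(2r\one)-H(-2r\one)$.
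\end{enumerate}
\end{lemma}

For $t\in[0,1]$ put $u_t=(1-t)h+t\one$ and $v_t=(1-t)h-t\one$. Define
\[
\omega=\nabla f(v_{3/4})-\nabla f(u_{3/4})\ge0,\qquad
R(x)=f(x)-f(0)-\ip{\nabla f(0)}{x}.
\]
The box $\mathcal B=[v_{3/4},u_{3/4}]$ satisfies $\frac58\Q\subseteq\mathcal B\subseteq\frac78\Q$. Monotonicity of the gradient and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:lip}
|R(x)-R(z)|\le\ip{\omega}{|x-z|}\quad(x,z\in\mathcal B),\qquad \|\omega\|_1\le128m.
\end{equation}

\begin{lemma}[Deficit]\label{lem:deficit}
We have $\Delta\ge0$, $\ip{h^2}{\omega}\le4\Delta$, and
\[
\E f\Big(\frac{h+y}2\Big)+\frac12f\Big(\frac{h+\one}2\Big)+\frac12f\Big(\frac{h-\one}2\Big)-2f(h)\ge-\Delta.
\]
\end{lemma}

\subsection{Rigidity}

\begin{lemma}[Rigidity, unbiased case]\label{lem:unbiased}
Let $F$ be $C^1$ and DR-submodular on $\Q$, with $F(0)=0$ and $\nabla F(0)=0$. Let $\bar y\in\Q$ be random with mean zero, and put $V=\E F(\bar y)$. Suppose that $\eta\ge0$ and
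\[
V+\tfrac12F(\one)+\tfrac12F(-\one)\ge-\eta.
\]
Then, for $x,z\in\frac1{32}\Q$ and $|s|\le\frac1{16}$,
\[
F\Big(\frac{x+z}{\sqrt2}\Big)+F\Big(\frac{x-z}{\sqrt2}\Big)=F(x)+F(z)+O(\eta),\qquad
\E F(s\bar y)=s^2V+O(\eta).
\]
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
With $\eta=\sqrt{m\Delta}$, the following hold.
\begin{enumerate}
\item[(a)] $R\big(\frac{x+z}{\sqrt2}\big)+R\big(\frac{x-z}{\sqrt2}\big)=R(x)+R(z)+O(\eta)$ for $x,z\in\frac1{64}\Q$.
\item[(b)] $\E R(sy)\ge ms^2-O(\eta)$ for $|s|\le\frac1{32}$.
\item[(c)] $R(h+x)=R(x)+O(\eta)$ for $x\in\frac1{32}\Q$.
\end{enumerate}
\end{lemma}

\subsection{Gaussian Rounding}\label{sec:gauss}

\begin{lemma}[Gaussian gain]\label{lem:gauss}
There are absolute constants $C_1,C_2\ge1$ with the following property. If $f\in\mathcal F_{d,k}$, if $\Lambda$ and $\sigma$ are given by \eqref{eq:param}, and if $G\sim\mathcal N(0,S+\sigma^4I)$, then
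\[
\E f\big(h+[\sigma G]_{1/32}\big)-f(h)\ge\frac{m\sigma^2}8-C_2\Lambda\sqrt{m\Delta}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Here $[w]_1=w$ and $S_+=S$. Use Lemma~\ref{lem:gauss}, and then $\Delta/2-b\sqrt\Delta\ge-b^2/2$:
\[
\phi_f(w,S)-\tfrac12\E f(y)
\ge\frac\Delta2+\frac{pm\sigma^2}8-pC_2\Lambda\sqrt{m\Delta}
\ge\frac{pm\sigma^2}8-\frac{p^2C_2^2\Lambda^2m}2
=\frac{pm\sigma^2}{16}.
\]
Finally, $m\ge\frac14\max f$ by Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{lemma}[Second-order linearization]\label{lem:proxy}
For $f\in\mathcal F_{d,k}$, the function $\phi_f$ is $(12\max f)$-Lipschitz on $\mathcal E$. Moreover, for all $\theta\in\mathcal E$ and $y\in\Q$,
\[
\tfrac12f(y)+\gamma_k\max f-\phi_f(\theta)\le\ip{g(f,\theta)}{\Phi(y)-\theta}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=12B$, and let bars denote averages over the agents. The states do not depend on the randomness of \Round{}. Unrolling the update gives $\bar\theta_{t+1}=\bar\theta_t+\lambda\bar g_t$ and
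\[
\|\theta_{a,t}-\bar\theta_t\|
=\lambda\Big\|\sum_{s<t}\sum_b\big((W^{t-1-s})_{ab}-1/N\big)g_{b,s}\Big\|\le\lambda LM.
\]
Fix $y\in\Q$ and apply Lemma~\ref{lem:proxy} to $f_{t,j}$ at $\theta_{j,t}$. Replacing $\theta_{j,t}$ by $\theta_{a,t}$ on the left costs at most $2\lambda L^2M$. Replacing it by $\bar\theta_t$ on the right costs at most $\lambda L^2M$. Averaging over $j$ yields
\[
(\tfrac12+\gamma_k)\mathsf F_t(y)-\E\,\mathsf F_t(x_{a,t})\le\ip{\bar g_t}{\Phi(y)-\bar\theta_t}+3\lambda L^2M.
\]
Expanding $\|\bar\theta_{t+1}-\Phi(y)\|^2$ and telescoping gives
\[
\sum_t\ip{\bar g_t}{\Phi(y)-\bar\theta_t}\le\frac{\|\Phi(y)\|^2}{2\lambda}+\frac{\lambda TL^2}2.
\]
The regret is therefore at most $d^2/\lambda+4\lambda TL^2M=48Bd\sqrt{MT}$.
\end{proof}

\section{Conclusion, Limitations, and Future Works}

On the cube, a dual state that carries second moments gives a better coefficient than any upper-linearization, once the dimension is large. The gain holds for arbitrary nonnegative DR-submodular payoffs, because the payoffs that defeat first-order rounding are forced to be almost quadratic.

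The constant $c$ is very small, and we have not optimized it. Unrestricted local computation cannot be replaced by polynomially many value or gradient queries, by Proposition~\ref{prop:barriers}(b). For the unrestricted class $\mathcal F_d$, our gain tends to zero. We have not determined whether a constant gain is possible there, so the limiting communication threshold is only known to lie in $[1/2,4/5]$. Our results concern boxes. It remains open whether second-order messages also help on general down-closed sets.

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:deficit}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $\psi(a,b)=f\big(a\frac{\one+z}2+b\frac{\one-z}2\big)$ is nonnegative on $[-1,1]^2$ and concave in each variable. Since $\psi(1,-1)=f(z)$, both $\psi(1,0)$ and $\psi(0,-1)$ are at least $f(z)/2$. Hence $m=\psi(0,0)\ge f(z)/4$. Also,
\[
f(z/2)=\psi(\tfrac12,-\tfrac12)\ge\tfrac14\big[\psi(1,-1)+\psi(1,0)+\psi(0,-1)+\psi(0,0)\big]\ge f(z)/2+m/4.
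\]

(b) Let $P$ be the set of $i$ with $\partial_if(x)>0$. Concavity along $\one_P$ gives
\[
0\le f(x-\tfrac18\one_P)\le f(x)-\tfrac18\sum_{i\in P}\partial_if(x).
\]
The negative partial derivatives are bounded in the same way, by moving upward.

(c) The function $\varphi(s)=H(s\one)$ is concave, so
\[
2\varphi(0)-\varphi(2r)-\varphi(-2r)=\int_0^{2r}\big(\varphi'(-s)-\varphi'(s)\big)\,ds\ge r\big(\varphi'(-r)-\varphi'(r)\big).
\]
For $x\in r\Q$, both $\nabla H(x)$ and $\nabla H(0)$ lie between $\nabla H(r\one)$ and $\nabla H(-r\one)$. Thus $\|\nabla H(x)-\nabla H(0)\|_1\le\varphi'(-r)-\varphi'(r)$. Integrating from $0$ to $x$ shows that the tangent function at $0$ has the claimed error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
Put $x_t=(1-t)h+ty$ and $J(t)=\E f(x_t)+\frac12f(u_t)+\frac12f(v_t)$. We have
\[
y-h=\frac{\one+y}2(\one-h)-\frac{\one-y}2(\one+h),\qquad
\nabla f(u_t)\le\nabla f(x_t)\le\nabla f(v_t).
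\]
Since $\E y=2h$, it follows that
\[
\frac d{dt}\E f(x_t)\le\tfrac12\ip{(\one+2h)(\one-h)}{\nabla f(v_t)}-\tfrac12\ip{(\one-2h)(\one+h)}{\nabla f(u_t)}.
\]
The other two terms of $J$ have derivative $\frac12\ip{\one-h}{\nabla f(u_t)}-\frac12\ip{\one+h}{\nabla f(v_t)}$. Adding,
\[
J'(t)\le-\ip{h^2}{\nabla f(v_t)-\nabla f(u_t)}\le0.
\]
Now $J(0)=2f(h)$ and $J(1)\ge\E f(y)$, so the total decrease of $J$ is at most $\Delta$. This gives $\Delta\ge0$ and $J(1/2)\ge2f(h)-\Delta$. For $t\ge3/4$ we have $J'(t)\le-\ip{h^2}{\omega}$, so $\frac14\ip{h^2}{\omega}\le\Delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:unbiased}}

Call a function \emph{almost affine} on a box if it is uniformly within $O(\eta)$ of an affine function there. We use the following fact twice.
\begin{quote}
$(\ast)$ A nonnegative, almost affine function that is $O(\eta)$ at the center of its box is $O(\eta)$ on the whole box.
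\end{quote}
Indeed, its values at two opposite points are nonnegative and sum to twice the central value, up to $O(\eta)$.

For $u,v\in\Q$ and $a,b\in[-1,1]$, define
\[
\Psi(u,v)=\E F\Big(\frac{\one+\bar y}2\,u+\frac{\one-\bar y}2\,v\Big),\qquad
\psi(a,b)=\Psi(a\one,b\one).
\]
The function $\Psi$ is $C^1$ and DR-submodular on $\Q\times\Q$. Because $\E\bar y=0$,
\begin{equation}\label{eq:balance}
\Psi(x,x)=F(x),\qquad \nabla_u\Psi(x,x)=\nabla_v\Psi(x,x)=\tfrac12\nabla F(x).
\end{equation}

\paragraph{Step 1: the slice $\psi$ is almost bilinear on a triangle.}
Put $A=\frac12(F(\one)+F(-\one))$ and $D=\frac14(F(\one)-F(-\one))$. Let
\[
\chi(a,b)=\psi(a,b)-\frac{A+V}2-D(a+b)-\frac{A-V}2ab,\qquad \varrho(s)=\chi(s,s).
\]
The function $\chi$ is concave in each variable and vanishes at $(1,1)$, $(1,-1)$ and $(-1,-1)$. Hence $\chi(1,s)\ge0$ and $\chi(s,-1)\ge0$ for all $s$. By \eqref{eq:balance}, both partial derivatives of $\chi$ at $(s,s)$ equal $\varrho'(s)/2$. The tangent bounds at $(s,s)$ therefore give
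\[
0\le\varrho(s)+\frac{1-s}2\varrho'(s),\qquad 0\le\varrho(s)-\frac{1+s}2\varrho'(s).
\]
Adding them with weights $\frac{1+s}2$ and $\frac{1-s}2$ shows that $\varrho\ge0$. They then give $|\varrho'|\le8\varrho$ on $[-\frac34,\frac34]$. Also $\varrho(0)=-(A+V)/2\in[0,\eta/2]$. By Gr\"onwall's inequality, $\varrho$ and $\varrho'$ are $O(\eta)$ on this interval.

Let $-\frac34\le b\le a\le\frac34$. The tangent bound at $(b,b)$ gives $\chi(a,b)\le O(\eta)$. Concavity between $(b,b)$ and $(1,b)$ gives $\chi(a,b)\ge0$. Since $A=-V+O(\eta)$,
\begin{equation}\label{eq:slice}
\psi(a,b)=D(a+b)-Vab+O(\eta)\qquad(-\tfrac34\le b\le a\le\tfrac34).
\end{equation}

\paragraph{Step 2: $\Psi(u,x)$ is almost affine in $u$ for every central $x$.}
By \eqref{eq:slice} and Lemma~\ref{lem:basic}(c) with $r=\frac18$, the functions $\Psi(a\one,\cdot)$ and $\Psi(\cdot,-a\one)$ are almost affine on $\frac18\Q$ for $a\in\{\frac12,\frac34\}$. For $x\in\frac18\Q$ and $s\in[\frac12,\frac34]$, define the nonnegative vectors
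\[
P_s(x)=\nabla_u\Psi(x,x)-\nabla_u\Psi(s\one,x),\qquad
P'_s(x)=\nabla_v\Psi(x,-s\one)-\nabla_v\Psi(x,x).
\]
The two gradients at $(x,x)$ cancel in their sum, by \eqref{eq:balance}. Hence
\[
\Gamma(x):=\int_{1/2}^{3/4}\ip{\one}{P_s(x)+P'_s(x)}\,ds
=\Psi(\tfrac12\one,x)-\Psi(\tfrac34\one,x)+\Psi(x,-\tfrac12\one)-\Psi(x,-\tfrac34\one).
\]
So $\Gamma$ is nonnegative and almost affine on $\frac18\Q$. By \eqref{eq:slice}, $\Gamma(0)=-D/4+D/4+O(\eta)=O(\eta)$. Fact $(\ast)$ gives $\Gamma=O(\eta)$.

The vector $P_s(x)$ is nondecreasing in $s$, so $\|P_{1/2}(x)\|_1\le4\Gamma(x)=O(\eta)$. For $x\le u\le\frac12\one$,
\[
0\le\tfrac12\nabla F(x)-\nabla_u\Psi(u,x)\le P_{1/2}(x).
\]
Put $U=[\frac14,\frac12]^d$. Integrating along the segment from $x$ to $u$ gives
\begin{equation}\label{eq:tangent}
\Psi(u,x)=F(x)+\tfrac12\ip{\nabla F(x)}{u-x}+O(\eta)\qquad(u\in U,\ x\in\tfrac18\Q).
\end{equation}

\paragraph{Step 3: the gradient of $F$ is almost linear.}
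For $u\in U$ put
\[
\kappa(u)=2\Psi(u,0)-\Psi(u,\tfrac18\one)-\Psi(u,-\tfrac18\one)\ge0.
\]
By \eqref{eq:tangent}, $\kappa$ is almost affine on $U$. By \eqref{eq:slice}, $\kappa(\frac38\one)=O(\eta)$. Fact $(\ast)$ gives $\kappa=O(\eta)$ on $U$. By Lemma~\ref{lem:basic}(c), $\Psi(u,\cdot)$ is then almost affine on $\frac1{16}\Q$, uniformly in $u\in U$.

For $x,z\in\frac1{16}\Q$, equation \eqref{eq:tangent} gives
\[
\ip{\nabla F(x)}{z}=\Psi(\tfrac38\one+z,x)-\Psi(\tfrac38\one-z,x)+O(\eta).
\]
The right side is almost affine in $x$, and the left side vanishes at $x=0$. So for each $z$ there is a linear function $\ell_z$ with
\begin{equation}\label{eq:linear}
\ip{\nabla F(x)}{z}=\ell_z(x)+O(\eta)\qquad(x,z\in\tfrac1{16}\Q).
\end{equation}

\paragraph{Step 4: integration.}
Let $z\in\frac1{16}\Q$ and $|s|\le1$. Integrating \eqref{eq:linear} along the line through $z$ gives $F(sz)=\frac{s^2}2\ell_z(z)+O(\eta)$. In particular,
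\begin{equation}\label{eq:homog}
F(sz)=s^2F(z)+O(\eta).
\end{equation}
For $x,z\in\frac1{32}\Q$,
\begin{align*}
F(x+z)+F(x-z)-2F(x)&=\int_0^1\ip{\nabla F(x+tz)-\nabla F(x-tz)}{z}\,dt\\
&=\ell_z(z)+O(\eta)=2F(z)+O(\eta).
\end{align*}
Applying \eqref{eq:homog} to $x\pm z$ with $s=1/\sqrt2$ proves the first claim. By \eqref{eq:slice},
\[
\E F(\bar y/16)=\psi(\tfrac1{16},-\tfrac1{16})=V/256+O(\eta).
\]
Applying \eqref{eq:homog} to $z=\bar y/16$ proves the second claim. \qed

\section{Proof of Lemma~\ref{lem:rigid}}

Lemma~\ref{lem:basic}(a) gives $\Delta\le8m$, so $\Delta=O(\eta)$. By Cauchy--Schwarz, Lemma~\ref{lem:deficit} and \eqref{eq:lip},
\[
\ip{|w|}{\omega}\le2\sqrt{\ip{h^2}{\omega}\,\|\omega\|_1}=O(\eta).
\]
Consequently,
\begin{equation}\label{eq:move}
x,z\in\mathcal B\ \text{ and }\ |x-z|\le2|w|\quad\Longrightarrow\quad R(x)=R(z)+O(\eta).
\end{equation}
This proves (c), since $\frac{17}{32}\Q\subseteq\mathcal B$.

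Put $\bar y=(y-w)/(\one+|w|)$ and $F(z)=R(z/2)$. Then $\bar y\in\Q$, $\E\bar y=0$ and $|\bar y-y|\le2|w|$. The function $F$ is DR-submodular, with $F(0)=0$ and $\nabla F(0)=0$. Let $V=\E F(\bar y)$.

The left side of the displayed inequality in Lemma~\ref{lem:deficit} vanishes for affine functions, because $\E y=2h$. So the inequality also holds with $R$ in place of $f$. By \eqref{eq:move}, we may replace its four arguments by $\bar y/2$, $\one/2$, $-\one/2$ and $0$. This gives
\[
V+\tfrac12F(\one)+\tfrac12F(-\one)\ge-O(\eta).
\]
Lemma~\ref{lem:unbiased} applies with a constant multiple of $\eta$. Its first conclusion is (a).

Since $\E[y/2]=h$, Lemma~\ref{lem:basic}(a) gives
\[
\E R(y/2)-R(h)=\E f(y/2)-f(h)\ge m/4-\Delta/2.
\]
By \eqref{eq:move}, $V\ge m/4-O(\eta)$. For $|s|\le\frac1{32}$, we conclude from \eqref{eq:move} and Lemma~\ref{lem:unbiased} that
\[
\E R(sy)=\E F(2s\bar y)+O(\eta)=4s^2V+O(\eta)\ge ms^2-O(\eta).
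\]
This is (b). \qed

\section{Proof of Lemma~\ref{lem:gauss}}

Put $\eta=\sqrt{m\Delta}$ and assume $C_1\ge2^{14}$, so that $\sigma\le1/128$. Until $C_1$ is fixed in the last step, the constants in $O(\cdot)$ do not depend on it.

Define $H(z)=R([z]_{1/32})$ on $\mathbb R^d$. Clipping commutes with $\vee$ and $\wedge$, so $H(x\vee z)+H(x\wedge z)\le H(x)+H(z)$. By \eqref{eq:lip},
\begin{equation}\label{eq:Hlip}
|H(x)-H(z)|\le\ip{\omega}{|x-z|}\qquad(x,z\in\mathbb R^d).
\end{equation}
The vector $[\sigma G]_{1/32}$ has mean zero. Hence Lemma~\ref{lem:rigid}(c) gives
\begin{equation}\label{eq:toH}
\E f(h+[\sigma G]_{1/32})-f(h)=\E R(h+[\sigma G]_{1/32})-R(h)=\E H(\sigma G)+O(\eta).
\end{equation}

Let $y_1,y_2,\dots$ be independent copies of $y$, and let $\xi,\xi_1,\xi_2,\dots$ be independent standard Gaussians, independent of them. Put
\[
Z_K=\frac1{\sqrt K}\sum_{n=1}^K\xi_ny_n,\qquad
\tau=\E\big(\sigma|\xi|-\tfrac1{64}\big)_+\le\exp(-2^{-13}\sigma^{-2}).
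\]

\paragraph{Step 1: one sample.}
By \eqref{eq:Hlip}, replacing $\sigma\xi_1$ by $[\sigma\xi_1]_{1/64}$ changes $\E H(\sigma Z_1)$ by $O(m\tau)$. Also $\E[\sigma\xi]_{1/64}^2\ge\sigma^2\Pr(|\xi|\ge1)\ge\sigma^2/4$. Lemma~\ref{lem:rigid}(b) gives
\begin{equation}\label{eq:one}
\E H(\sigma Z_1)\ge m\sigma^2/4-O(\eta+m\tau).
\end{equation}

\paragraph{Step 2: doubling the number of samples.}
For $x,z\in\mathbb R^d$, apply Lemma~\ref{lem:rigid}(a) to $[x]_{1/64}$ and $[z]_{1/64}$, and then use \eqref{eq:Hlip}:
\begin{multline*}
\Big|H\Big(\frac{x+z}{\sqrt2}\Big)+H\Big(\frac{x-z}{\sqrt2}\Big)-H(x)-H(z)\Big|\\
\le O(\eta)+3\sum_i\omega_i\Big[\big(|x_i|-\tfrac1{64}\big)_++\big(|z_i|-\tfrac1{64}\big)_+\Big].
\end{multline*}
Take $x$ and $z$ to be independent copies of $\sigma Z_K$. Both $(x\pm z)/\sqrt2$ are then distributed as $\sigma Z_{2K}$. Given the $y_n$, every coordinate of $Z_K$ is a centered Gaussian of variance at most one. So the last sum has mean $O(m\tau)$, and
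\begin{equation}\label{eq:double}
|\E H(\sigma Z_{2K})-\E H(\sigma Z_K)|=O(\eta+m\tau).
\end{equation}

\paragraph{Step 3: comparison with the Gaussian.}
Let $K=2^q$ be the least power of two with $K\ge2\sigma^{-8}\ln(k/\sigma^4)$. We claim that
\begin{equation}\label{eq:slepian}
\E H(\sigma G)\ge\E H(\sigma Z_K)-O(m\sigma^3).
\end{equation}
Let $\widetilde H(z)=\E H(z+\sigma^3\zeta)$ with $\zeta\sim\mathcal N(0,I)$. This function is smooth with bounded derivatives, satisfies \eqref{eq:Hlip}, and is uniformly within $O(m\sigma^3)$ of $H$. Moreover $\E H(\sigma G)=\E\widetilde H(\sigma G_0)$ for $G_0\sim\mathcal N(0,S)$.

There are constants $\widetilde A_{ij}$ such that
\begin{equation}\label{eq:mixed}
-\widetilde A_{ij}\le\partial_{ij}\widetilde H\le0\quad(i\ne j),\qquad
\sum_{i\ne j}\widetilde A_{ij}=O(mk\sigma^{-3}).
\end{equation}
The upper bound is submodularity. In case (I) of Definition~\ref{def:class}, differentiating the Gaussian density in coordinate $j$ gives $|\partial_{ij}\widetilde H|\le\omega_i\sigma^{-3}$, and at most $k$ indices $j$ contribute. In case (II), a mixed second difference of $H$ with steps $s,t>0$ is at most $A_{ij}st$ in absolute value. So we can take $\widetilde A_{ij}=A_{ij}$, and these sum to at most $4mk$.

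Condition on $y_1,\dots,y_K$, and let $\widehat S=\frac1K\sum_ny_ny_n^\top$. Then $Z_K+\sigma^2\xi\one$ is Gaussian with covariance $\widehat S+\sigma^4\one\one^\top$. In each coordinate, add independent Gaussian noise to whichever of this vector and $G_0$ has the smaller variance, until the variances agree. Call the results $Z'$ and $G'$, and take them to be conditionally independent.

The variance added in coordinate $i$ is $|\widehat S_{ii}+\sigma^4-S_{ii}|$. Its mean over the $y_n$ is at most $K^{-1/2}+\sigma^4\le2\sigma^4$. By \eqref{eq:Hlip} and Jensen's inequality,
\[
\E\widetilde H(\sigma Z')=\E H(\sigma Z_K)+O(m\sigma^3),\qquad
\E\widetilde H(\sigma G')=\E H(\sigma G)+O(m\sigma^3).
\]
Write $\E'$ for expectation given the $y_n$, and put $X_t=\sigma(\sqrt t\,Z'+\sqrt{1-t}\,G')$. Gaussian integration by parts and \eqref{eq:mixed} give
\[
\frac d{dt}\E'\widetilde H(X_t)
=\frac{\sigma^2}2\sum_{i\ne j}(\widehat S_{ij}+\sigma^4-S_{ij})\,\E'\partial_{ij}\widetilde H(X_t)
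\le\frac{\sigma^2}2\sum_{i\ne j}\widetilde A_{ij}\,(S_{ij}-\widehat S_{ij}-\sigma^4)_+.
\]
Each positive part is at most $2$. By Hoeffding's inequality, it is nonzero with probability at most $e^{-K\sigma^8/2}\le\sigma^4/k$. So the right side has mean $O(m\sigma^3)$. Integrating over $t\in[0,1]$ proves \eqref{eq:slepian}.

\paragraph{Step 4: the constants.}
Combining \eqref{eq:toH}--\eqref{eq:slepian}, with \eqref{eq:double} used $q$ times,
\[
\E f(h+[\sigma G]_{1/32})-f(h)\ge m\sigma^2/4-O\big((q+1)(\eta+m\tau)+m\sigma^3\big).
\]
Here $q+1=O(\Lambda+\ln(1/\sigma))$. Since $\sigma^{-2}\ge2^{14}\ln(e\Lambda)$, we have $\tau\le\Lambda^{-1}\exp(-2^{-14}\sigma^{-2})$, and therefore $(q+1)\tau=O(\sigma^3)$. Fix $C_1$ so large that the terms $O(m\sigma^3)$ total at most $m\sigma^2/8$. With $C_1$ fixed, $q+1=O(\Lambda)$, which determines $C_2$. \qed

\section{Proof of Lemma~\ref{lem:proxy}}

The scalar function $\varsigma(s)=\sqrt{s_++\sigma^4}$ is $1/(2\sigma^2)$-Lipschitz. Applied to the eigenvalues of symmetric matrices, it has the same Lipschitz constant in Frobenius norm. Indeed, if $S$ and $S'$ have orthonormal eigenpairs $(s_i,e_i)$ and $(s'_j,e'_j)$, then
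\[
\|\varsigma(S)-\varsigma(S')\|_F^2=\sum_{i,j}(\varsigma(s_i)-\varsigma(s'_j))^2\ip{e_i}{e'_j}^2,
\]
and the same identity holds with $\varsigma$ removed.

Couple $X=\Round(w,S)$ and $X'=\Round(w',S')$ by using the same coin and the Gaussians $\varsigma(S)\zeta$ and $\varsigma(S')\zeta$. Since $p\le\sigma$,
\[
\E\|X-X'\|_2\le\tfrac12\|w-w'\|_2+\frac{p}{2\sigma}\|S-S'\|_F\le\tfrac1{\sqrt2}\|(w,S)-(w',S')\|.
\]
By Lemma~\ref{lem:basic}(b), $f$ is $(16\max f)$-Lipschitz on $\frac{17}{32}\Q$. So $\phi_f$ is $L_f$-Lipschitz with $L_f=12\max f$.

The convex hull of $\{(\Phi(y),f(y)):y\in\Q\}$ is compact. By the minimax theorem, the optimal value in \eqref{eq:proxy} equals
\[
\max_\nu\Big\{\tfrac12\E_\nu f(y)-L_f\|\E_\nu\Phi(y)-\theta\|\Big\},
\]
where $\nu$ ranges over finitely supported laws on $\Q$. By Theorem~\ref{thm:round} and the Lipschitz bound, this is at most $\phi_f(\theta)-\gamma_k\max f$. \qed

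\section{Applications and Barriers}\label{app:apps}

\subsection{Offline Maximization with Polynomial Communication}

Agent $j$ holds one function $f_j$, and the agents write bits on a common blackboard. Let $\mathrm{OPT}=\max\frac1N\sum_jf_j$. To fix the scale, assume that $\max_j\max f_j\in[1,2]$.

\begin{corollary}\label{cor:bits}
If all $f_j\in\mathcal F_{d,k}$ with $k\le d$, then a randomized protocol with $\mathrm{poly}(d,N)$ bits finds a point of expected value at least $(\frac12+\frac{\gamma_k}2)\mathrm{OPT}$. With $k=d$, this covers arbitrary nonnegative submodular set functions.
\end{corollary}

\begin{proof}
The agents keep one common state $\theta_t$, starting at zero. In each of $T$ rounds, agent $j$ writes $g(f_j,\theta_t)$, rounded toward zero to within $1/T$ in norm. This takes $O(d^2\log(dT))$ bits. The state moves by $\lambda=d/(48\sqrt T)$ times the average of the written vectors.

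We have $\|\theta_t\|=O(d\sqrt T)$, so rounding adds $O(d/\sqrt T)$ to the inequality of Lemma~\ref{lem:proxy}. Output $\Round(\theta_t)$ for a uniformly random $t$. By the telescoping argument of Theorem~\ref{thm:main}, its expected value is at least
\[
\tfrac12\mathrm{OPT}+\gamma_k\bar B-O(d/\sqrt T),\qquad
\bar B=\frac1N\sum_j\max f_j\ge\max\{\mathrm{OPT},1/N\}.
\]
Taking $T=O(d^2N^2/\gamma_k^2)$ makes the error at most $\gamma_k\bar B/2$.
\end{proof}

\subsection{Sums of Local Submodular Functions in Polynomial Time}

\begin{corollary}\label{cor:sdp}
Let $f=\sum_{j=1}^nf_j$ be a set function on $d$ elements. Suppose that each $f_j$ is nonnegative and submodular, depends on a set $I_j$ of at most $k$ elements, and is given by a table of rational values. A randomized algorithm, polynomial in the input size, finds a set of expected value at least $(\frac12+\frac{\gamma_k}2)\max f$.
\end{corollary}

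\begin{proof}
We use a form of the basic semidefinite program \citep{Rag08}. Its variables are $w\in\Q$, a matrix $S\succeq0$ with unit diagonal, and laws $\nu_j$ on $\{-1,1\}^{I_j}$. The first two moments of $\nu_j$ must equal the restriction of $(w,S)$ to $I_j$. The objective is $\sum_j\E_{\nu_j}f_j$, and its optimum is at least $\max f$.

The feasible region is bounded, and the uniform laws give a strictly feasible point. So we can find a feasible solution of value at least $(1-\gamma_k)\max f$ in polynomial time. The restriction of $\Round(w,S)$ to $I_j$ has the same law as \Round{} applied to the moments of $\nu_j$. Apply Theorem~\ref{thm:round} in dimension $|I_j|$ to the multilinear extension of $f_j$, and sum over $j$. The expected value is at least
\[
\tfrac12(1-\gamma_k)\max f+\gamma_k\sum_j\max f_j\ge(\tfrac12+\tfrac{\gamma_k}2)\max f.
\]
Independent rounding gives the set.
\end{proof}

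\subsection{Limits of the Three Models}

In the next proposition, part (a) uses the same averaging argument as \citep[Theorem~3.4]{AD26}. Part (b) is the bound of \citep{FMV11}, reproved to show that it holds at interaction level $4$. Part (c) adapts the multi-peak idea of \citep{DV13}.

\begin{proposition}\label{prop:barriers}
The following hold for the class $\mathcal F_{d,4}$ with $d\ge2$.
\begin{enumerate}
\item[(a)] Every upper-linearization over $\Q$ has $\alpha\le\frac12+\frac1{2d-2}$.
\item[(b)] For $1/d\le\varepsilon\le1/4$, an expected $(\frac12+2\varepsilon)$-approximation needs at least $\varepsilon e^{\varepsilon^2d/2}-1$ value and gradient queries in the worst case.
\item[(c)] For fixed $N\ge2$ and fixed $\alpha>\frac45+\frac1{5N}$, an expected $\alpha$-approximation on a blackboard needs $2^{\Omega(d)}$ bits. The implied constant depends on $N$ and $\alpha$.
\end{enumerate}
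\end{proposition}

\begin{proof}
(a) Let $X=\mathsf h(0)$ and $f(x)=1-x_ix_j$. Add the linearization inequalities at $w=0$ for the comparators $\pm(e_i-e_j)$. This gives $2\alpha\le1-\E X_iX_j$. Average over $i\ne j$ and use $\sum_{i\ne j}X_iX_j\ge-d$.

For the other two parts, put $\bar x=\ip{\one}{x}/d$ and $t_s(x)=\ip{s}{x}/d$. For $\mathcal A\subseteq\{-1,1\}^d$ and $\vartheta>0$, let
\[
f_{\mathcal A,\vartheta}(x)=1-\bar x^2+\sum_{s\in\mathcal A}(t_s(x)-\vartheta)_+^2.
\]
Call $s$ \emph{active} at $x$ if $t_s(x)>\vartheta$. Suppose that at most one $s\in\mathcal A$ is active at every $x\in\Q$. Then $\partial_if_{\mathcal A,\vartheta}$ is continuous and piecewise linear in $x_j$. Its slopes are $-2/d^2$ or $2(s_is_j-1)/d^2$, and so they lie in $[-4/d^2,0]$. The function is nonnegative and equals $1$ at the origin. Hence it belongs to $\mathcal F_{d,4}$.

(b) Use $f_{\{s\},\varepsilon}$ with $s$ uniformly random. At a fixed point, $s$ is active with probability at most $e^{-\varepsilon^2d/2}$. Fix the algorithm's coins and consider its run on $1-\bar x^2$, with $n$ queries and one output. Unless $s$ is active at one of these points, the run on $f_{\{s\},\varepsilon}$ is the same and its output has value at most $1$. All values are at most $2$, so the expected value is at most $1+(n+1)e^{-\varepsilon^2d/2}$.

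Evaluating at $x=s$ shows that the expected optimum is at least $2-2\varepsilon-1/d$. The claim follows from $(\frac12+2\varepsilon)(2-2\varepsilon-1/d)\ge1+\varepsilon$.

(c) Fix a small $\delta>0$. By Hoeffding's inequality and a union bound, there is a set $\mathcal C\subseteq\{-1,1\}^d$ of size $e^{\Omega(\delta^2d)}$ with $|\ip{s}{\one}|\le\delta d$ and $\ip{s}{s'}\le\delta d$ for distinct $s,s'\in\mathcal C$. Then
\[
t_s(x)+t_{s'}(x)\le\|s+s'\|_1/d\le1+\delta\qquad(x\in\Q).
\]
With $\vartheta=(1+\delta)/2$, at most one element of $\mathcal C$ is active at any point.

Give agent $j$ a set $\mathcal A_j\subseteq\mathcal C$. The promise is that the sets are pairwise disjoint, except possibly for one element $s^\star$ that belongs to all of them. Deciding whether $s^\star$ exists takes $\Omega(|\mathcal C|/(N\log N))$ bits of randomized blackboard communication \citep{CKS03}.

Let $f_j=f_{\mathcal A_j,\vartheta}$, so that all values lie in $[0,5/4]$. If $s^\star$ exists, then $\mathrm{OPT}\ge1-\delta^2+(1-\delta)^2/4$. A point at which $s^\star$ is inactive has average value at most $1+1/(4N)$. For small $\delta$, the quantity $\alpha\,\mathrm{OPT}$ exceeds $1+1/(4N)$ by a positive constant. So $s^\star$ is active at the output of an $\alpha$-approximate protocol with probability bounded away from zero.

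The agents can announce the active element and test whether it is common, using $O(d+N)$ bits. A constant number of repetitions therefore decides the promise problem, which proves the bound.
\end{proof}

\end{document}
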